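# On the Optimal Nonnegative Kernel between the Fejér and the Quadratic

Claude

*Autonomous unpublished manuscript*

## Summary

We study the nonnegative kernel that minimizes the asymptotic maximum mean square error of the Priestley–Chao estimate, at an interior point of an equally spaced design, over functions of smoothness $r$ in the Fourier sense. It is the Fejér kernel for $r=1$ and the quadratic kernel for $r=2$. For every $1<r<2$ the optimum is shown to be unique up to scale, to have infinitely many lobes, and to have an infinite fourth moment. Its variance is finite when $r$ is sufficiently near 2. We also find the largest cost of nonnegativity over $1\le r\le2$, and an explicit unimodal kernel which never exceeds that cost.

*Keywords*: NONPARAMETRIC REGRESSION; OPTIMAL KERNELS; CHARACTERISTIC EXPONENT; FEJÉR KERNEL; EPANECHNIKOV KERNEL

## 1. Introduction

The bias of a kernel estimate is governed by the Fourier transform $\kappa$ of the kernel. When $1-\kappa(t)\sim k_r|t|^r$ at the origin, with $k_r\ne0$, Parzen (1962) calls $r$ the characteristic exponent. Benedetti (1977) gave the mean square error of the regression estimate of Priestley and Chao (1972) for general $r$. She optimized the kernel only for $r=2$, where the answer is the quadratic of Hodges and Lehmann (1956) and Epanechnikov (1969). Her table leaves the Fejér and Cauchy kernels, which have $r=1$, unranked.

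Ranking by $k_r$ does not settle the other exponents. Kolokotrones, Stock and Walker (2024) showed, in the parallel problem of spectral estimation, that it yields no optimum for any $r<2$. Benedetti's argument, however, also uses a bound $|1-\kappa(t)|\le M|t|^r$, and the best global constant $M$ gives the largest bias over her class of regression functions. We ask which nonnegative kernel is optimal when bias is measured by this constant.

The constant is familiar in density estimation (Tsybakov, 2009, Section 1.3). If negative weights are allowed, the optimal transform is $(1-|t|^r)_+$, the filter of Pinsker (1980); see Dalelane (2005) for fractional $r$. At $r=1$ this gives the Fejér kernel, but for $r>1$ the kernel takes negative values. Related extremal problems have solutions of simple shape. Measuring bias by the $r$th absolute moment leads to the kernel $(a-b|u|^r)_+$ (Formica, Ostrovsky and Sirota, 2021). Uniform Fourier criteria for discrete kernels of prescribed support are treated by Kravitz and Steinerberger (2020) and Richardson (2023).

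We show that the present problem behaves differently. Its solutions form a continuous path from the Fejér kernel to the quadratic, yet every intermediate solution has infinitely many lobes and no fourth moment. We know of no earlier description of these kernels.

## 2. The Maximum Mean Square Error

Suppose that $Y_i=g(x_i)+\varepsilon_i$ is observed at $x_i=i/n$, $i=1,\dots,n$, the errors being independent with mean zero and variance $\sigma^2>0$. The Priestley–Chao estimate with bandwidth $h=h_n$ is

$$g_n(x)=\frac1{nh}\sum_{i=1}^nY_i\,K\!\left(\frac{x-x_i}{h}\right).$$

By a *kernel* we mean an integrable function $K$ with

$$K\ge0,\qquad K(u)=K(-u),\qquad \int K=1,\qquad L(K)=\int K^2<\infty .$$

A *signed kernel* need not satisfy the first condition. For $1\le r\le2$ put

$$\kappa(t)=\hat K(t)=\int e^{itu}K(u)\,du,\qquad M_r(K)=\sup_{t\ne0}\frac{|1-\kappa(t)|}{|t|^r},\qquad R_r(K)=L(K)\,M_r(K)^{1/r}.$$

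The quantity $R_r$ is unchanged by rescaling $K$. For a kernel, $M_2$ is half the variance, so $R_2$ is the usual criterion.

Fix $B>0$, and let $\mathcal G$ consist of the continuous functions $g$ on the line which vanish outside $[0,1]$ and satisfy

$$(2\pi)^{-1}\int|z|^r|\hat g(z)|\,dz\le B. \tag{1}$$

Finiteness of this integral is Benedetti's assumption. The following is a uniform version of her error formula.

**Theorem 1.** Let $1\le r\le2$ and $0<x<1$, and let $K$ be a signed kernel of bounded variation with $M_r<\infty$. If $h\to0$ and $nh\to\infty$, then

$$\sup_{g\in\mathcal G}E\{g_n(x)-g(x)\}^2\sim\frac{\sigma^2L}{nh}+B^2M_r^2h^{2r}.$$

The minimum of the right side over $h$ is

$$(2r+1)\left\{\frac{\sigma^2B^{1/r}R_r(K)}{2rn}\right\}^{2r/(2r+1)}. \tag{2}$$

*Proof.* Since $|\hat g|\le\|g\|_\infty$, splitting the inversion integral at $|z|=1$ bounds both $\|g\|_\infty$ and $\|g'\|_\infty$ by $\|g\|_\infty/\pi+B$. Both are therefore at most $2B$. The functions $y\mapsto g(y)K\{(x-y)/h\}$ thus have uniformly bounded variation, and uniformly over $\mathcal G$

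$$Eg_n(x)-g(x)=(2\pi)^{-1}\int e^{-izx}\hat g(z)\{\kappa(hz)-1\}\,dz+O\{(nh)^{-1}\}.$$

The first term is at most $BM_rh^r$ in modulus.

Conversely, let $\omega$ be a smooth even function of sufficiently small support, with $\omega(0)=1$ and $\hat\omega\ge0$. Fix $t>0$ and take $g(y)=A\,\omega(y-x)\cos\{t(y-x)/h\}$. Equality in (1) holds for some $A\sim B(h/t)^r$. The first term is then

$$A\left\{\int K(u)\omega(hu)\cos(tu)\,du-1\right\}=A\{\kappa(t)-1+o(1)\}.$$

As $t$ is arbitrary, the bound is asymptotically attained. Finally $K^2$ has bounded variation, so $\operatorname{var}g_n(x)\sim\sigma^2L/(nh)$. ∎

We therefore seek $V_r=\inf R_r(K)$, taken over all kernels. Write

$$p(t)=1-|t|^r,$$

and let $\mathcal C_r$ be the convex set of kernels with $\kappa\ge p$. By rescaling, $V_r=\inf\{L(K):K\in\mathcal C_r\}$.

A signed kernel with $M_r=1$ has $\kappa^2\ge p_+^2$. Parseval's formula shows that the signed optimum is

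$$P_r=(2\pi)^{-1}\int p_+^2=\frac{2r^2}{\pi(r+1)(2r+1)},$$

attained only when $\kappa=p_+$. Table 1 compares several kernels with this value.

TABLE 1

*Values of $R_r(K)/P_r$, to two decimals*

| Kernel | $r=1$ | $r=3/2$ | $r=2$ |
|---|---|---|---|
| Fejér | 1.00 | ∞ | ∞ |
| Cauchy | 1.50 | ∞ | ∞ |
| Double exponential | 1.18 | 1.20 | 1.47 |
| Quadratic | 1.29 | 1.06 | 1.12 |
| $J_r$ (Section 5) | 1.04 | 1.07 | 1.12 |

Section 3 establishes the existence and form of the optimum. Section 4 contains the main results on its shape, and Section 5 compares $V_r$ with $P_r$.

## 3. The Optimal Kernel

We begin with three elementary facts.

**Lemma 1.** Let all exponents lie in $[1,2]$.

(i) If $K\in\mathcal C_r$, then $\int_{|u|>T}K\le4T^{-r}$ for all $T>0$.

(ii) If $r_j\to r$ and $K^{(j)}\in\mathcal C_{r_j}$ converges weakly in $L^2$ to $K$, then $K\in\mathcal C_r$.

(iii) $V_r$ is the infimum of $R_r$ over kernels of bounded support.

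*Proof.* Part (i) follows from the truncation inequality

$$\int_{|u|>T}K\le\frac T2\int_{-2/T}^{2/T}\{1-\kappa(t)\}\,dt .$$

In (ii) the limit is even and nonnegative. By (i) the transforms converge pointwise, so $\kappa(0)=1$ and $\kappa\ge p$. For (iii), restrict a kernel to $[-T,T]$ and divide by the remaining mass $a_T$. This multiplies $L$ by at most $a_T^{-2}$ and $M_r$ by at most $a_T^{-1}$, and $a_T\to1$. ∎

**Theorem 2.** For each $1\le r\le2$ there is exactly one $K_r\in\mathcal C_r$, up to null sets, with $L(K_r)=V_r$. The map $r\mapsto K_r$ is continuous into $L^2$. The kernel $K_1$ is the Fejér kernel, and $K_2$ is the quadratic kernel of variance 2.

*Proof.* Existence follows from Lemma 1(ii) and weak lower semicontinuity of $L$, and uniqueness from strict convexity. The same compactness argument makes $V_r$ lower semicontinuous in $r$.

For a kernel of bounded support, $M_r$ is finite, convex and lower semicontinuous as a function of $r\in[1,2]$, hence continuous. By Lemma 1(iii), $V_r$ is also upper semicontinuous. If $r_j\to r$, every weak limit point of $K_{r_j}$ must therefore be $K_r$. The norms converge, so the convergence is strong.

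The Fejér kernel has transform $(1-|t|)_+$ and so attains $P_1$. The case $r=2$ is the problem solved by Epanechnikov (1969). ∎

From here to the end of Section 4 we take $1<r<2$ and write $K=K_r$. Let

$$Z=\{t:\kappa(t)=p(t)\}\subset[-2,2].$$

The nonzero points of $Z$ are the frequencies at which the bias is worst. For a finite symmetric measure $\nu$ we write $\hat\nu(u)=\int\cos(tu)\,d\nu(t)$.

We use the standard Lagrange multiplier theorem in the following form (Luenberger, 1969, Section 8.3). Let $L$ be convex on a convex set $\Omega$, and let $G:\Omega\to C[0,2]$ be affine and strictly negative at some member of $\Omega$. If $V=\inf\{L:G\le0\}$ is finite, then $V=\inf_\Omega(L+2\int G\,d\mu)$ for some finite measure $\mu\ge0$.

**Lemma 2.** There are a constant $c\ge0$ and a finite symmetric measure $\nu\ge0$, carried by $Z\setminus\{0\}$, such that

$$K=f_+,\qquad f=\hat\nu-c. \tag{3}$$

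If $c>0$, then $K$ has finite variance. In either case $K$ has bounded variation, so Theorem 1 applies to it.

*Proof.* Let $\Omega$ be the set of kernels of bounded support. For $J\in\Omega$ put $G(J)(t)=\{1-\hat J(t)\}t^{-r}-1$, with value $-1$ at $t=0$. This function is continuous because $r<2$, and it is strictly negative for a sufficiently narrow $J$. The constraint $\hat J\ge p$ is automatic for $|t|>2$. By Lemma 1(iii) and the multiplier theorem,

$$V_r\le\int J^2+2\int J\psi-2\mu([0,2]),\qquad \psi(u)=\int_{(0,2]}\frac{1-\cos tu}{t^r}\,d\mu(t), \tag{4}$$

for all $J\in\Omega$. Truncation and monotone convergence extend (4) to all kernels.

Now $\int K\psi\le\mu((0,2])$, because $K\in\mathcal C_r$. Hence (4) is an equality at $J=K$, and $\mu$ is carried by $Z\setminus\{0\}$. In particular $K$ minimizes the right side of (4). Moving from $K$ towards any $J\in\Omega$ gives

$$\int(K+\psi)J\ge\lambda,\qquad\text{where }\lambda=\int(K+\psi)K>0 .$$

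Thus $K+\psi\ge\lambda$ almost everywhere, with equality where $K>0$. We may therefore take $K=f_+$, with $f=\lambda-\psi$.

Write $\psi(u)=\int(1-\cos tu)\,d\nu(t)$ with $\nu$ symmetric. At this stage $\nu$ might have infinite mass near zero. Its mass is at least $\lambda$, for otherwise the average of $f$ over $[-T,T]$ would have a positive limit, although $f\le K$ and $K$ is integrable. If the mass equals $\lambda$, then (3) holds with $c=0$.

Suppose that the mass exceeds $\lambda$. For some $\delta>0$ the restriction $\nu_\delta$ of $\nu$ to $\{|t|\ge\delta\}$ has mass $\lambda+c_\delta$, with $0<c_\delta<\infty$. Then $f\le\hat\nu_\delta-c_\delta$ and $Kf\ge0$, so $c_\delta K\le K\hat\nu_\delta$. Multiply by $1-\cos su$ and integrate. Since $\kappa\ge p$, with equality on $Z$, we obtain as $s\to0$

$$\begin{aligned}c_\delta\{1-\kappa(s)\}&\le\int\left\{\kappa(t)-\tfrac12\kappa(t+s)-\tfrac12\kappa(t-s)\right\}d\nu_\delta(t)\\&\le\int\left\{p(t)-\tfrac12p(t+s)-\tfrac12p(t-s)\right\}d\nu_\delta(t)=O(s^2).\end{aligned}$$

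By Fatou's lemma $K$ has finite variance. Since $r<2$, zero is then an isolated point of $Z$. Hence $\nu$ is finite and (3) holds with $c>0$.

It remains to bound the variation. The function $f$ is entire, and $f,f',f''$ are bounded on the line. The derivative $(K^2/2)'=Kf'$ is Lipschitz, and $(K^2/2)''=K'^2+Kf''$ almost everywhere. For $T\ge1$ take a smooth $\varphi$ with $0\le\varphi\le1$, equal to 1 on $[T,2T]$ and supported in $[T/2,3T]$, with $\varphi''$ bounded uniformly in $T$. Lemma 1(i) gives

$$\int\varphi K'^2=\tfrac12\int\varphi''K^2-\int\varphi Kf''=O(T^{-r}).$$

Thus $\int_T^{2T}|K'|=O(T^{(1-r)/2})$, which is summable over $T=1,2,4,\dots$. ∎

## 4. Moments and Lobes

The arguments of this section rest on the signs of the derivatives of $p$. For $1<r<2$ and $t>0$,

$$p'<0,\qquad p''<0,\qquad p'''>0,\qquad p^{(4)}<0. \tag{5}$$

Let $N=f_-$, so that $f=K-N$ and $KN=0$. When $c=0$, the relation (3) has a counterpart for the transforms.

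**Lemma 3.** If $c=0$, then $N$ is integrable. With $\eta=\hat N$ and $w=\hat f=\kappa-\eta$, the measure $\nu$ has the continuous density $w/(2\pi)$, and

$$w=(p-\eta)_+ . \tag{6}$$

*Proof.* The triangular function has a nonnegative transform, so $\int f(u)(1-|u|/T)_+\,du\ge0$. Letting $T\to\infty$ gives $\int N\le\int K=1$. Hence $f=\hat\nu$ is integrable, and inversion gives the density of $\nu$. This density is nonnegative and vanishes off $Z$. Therefore $\kappa\ge\eta$ and $\kappa\ge p$, with at least one equality at every $t$. This is (6). ∎

**Theorem 3.** For every $1<r<2$,

$$\int u^4K_r(u)\,du=\infty .$$

More precisely, one of the following holds.

(A) $c=0$, the measure $\nu$ has a continuous density, and $K_r$ has infinite variance.

(B) $c>0$, the measure $\nu$ is neither purely atomic nor absolutely continuous, and $K_r$ has finite variance but an infinite fourth moment.

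*Proof.* Let $c=0$, and suppose that the variance is finite. Then zero is isolated in $Z$, so $w$ vanishes near zero and $\eta=\kappa$ there. It follows that $\eta(0)-\eta(t)=O(t^2)$, and $N$ also has a finite second moment. Hence $w$ is twice continuously differentiable, with compact support not containing zero. The function $u^2f$ has transform $-w''$, so it is square integrable, and so is its positive part $u^2K$.

On the open set where $w>0$ we have $\kappa''=p''$. At every non-isolated zero of $w$, and thus at all but countably many of its zeros, $w''=0$. Parseval's formula and two integrations by parts give

$$0<2\pi\int u^4K^2=2\pi\int u^4Kf=\int\kappa''w''=\int p''w''=\int p^{(4)}w\le0 .$$

This contradiction proves (A).

Now let $c>0$. The variance is finite by Lemma 2, so the support of $\nu$ avoids zero. Write $\nu=\nu_a+\nu_0$, where $\nu_a$ is atomic with mass $d$ and $\nu_0$ has no atoms. We claim that $d\le c$.

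The function $\hat\nu_a$ is uniformly almost periodic and equals $d$ at zero. For each $\epsilon>0$ it therefore exceeds $d-\epsilon$ on a set of positive lower density. By Wiener's theorem the mean square of $\hat\nu_0$ over $[-T,T]$ tends to zero, so $|\hat\nu_0|\le\epsilon$ outside a set of density zero. (For both facts see Katznelson, 2004, Chapter VI.) Hence $\limsup_{u\to\infty}f(u)\ge d-c$. But $K$ is Lipschitz and integrable, so it tends to zero at infinity. This proves the claim.

It follows that $f\le\hat\nu_0$, and in particular $\nu_0\ne0$. Suppose that the fourth moment is finite. Then $\kappa-p$ has four continuous derivatives away from zero. It vanishes on the support of $\nu_0$, which has no isolated points. Taking difference quotients within that support shows, one order at a time, that all four derivatives vanish there. Consequently

$$0<\int u^4K^2\le\int u^4K\hat\nu_0=\int\kappa^{(4)}d\nu_0=\int p^{(4)}d\nu_0\le0,$$

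which is again a contradiction.

The support of $K$ is thus unbounded, so $\hat\nu(u)>c>0$ for arbitrarily large $u$. By the Riemann–Lebesgue lemma, $\nu$ is not absolutely continuous. ∎

By a *lobe* we mean a maximal open interval on which $K$ is positive.

**Theorem 4.** For every $1<r<2$ the kernel $K_r$ has infinitely many lobes, each bounded, and it vanishes on intervals arbitrarily far from the origin. In case (B), the measure of $\{u\in[y,y+1]:K_r(u)>0\}$ tends to zero as $y\to\infty$.

*Proof.* The set $\{f>0\}$ is unbounded by Theorem 3. Since $f$ is even and continuous, the first assertion follows if $\{f<0\}$ is also unbounded. In case (B) this holds because the average of $f$ over $[-T,T]$ tends to $-c$.

In case (A), suppose that $N$ has bounded support, so that $\eta$ is entire. The function $p-\eta$ is analytic for $t>0$ and negative for $t>2$. It has constant sign for small $t>0$, where it equals $1-\eta(0)-t^r+O(t^2)$. By (6), the set $\{t>0:w(t)>0\}$ is a finite union of disjoint bounded intervals $(a,b)$. There is at least one, since $f\ne0$.

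By Lemma 1(i), $K$ has a finite first absolute moment, so $w=\kappa-\eta$ is continuously differentiable. As $w\ge0$, we have $w=w'=0$ at every positive endpoint of these intervals. Also $w'(0)=\eta'''(0)=0$ by symmetry. From $KN=0$ and $K=N+f$,

$$0=2\pi\int u^4N(N+f)=\int\eta''^2+\int\eta^{(4)}w .$$

Discard the nonnegative contribution from outside the intervals, and integrate twice by parts on each of them. Since $\eta+w=p$ there, this gives

$$0\ge\sum_{(a,b)}\int_a^b(\eta''^2+\eta''w'')=\sum_{(a,b)}\int_a^b\eta''p''. \tag{7}$$

We show that every term on the right is positive. If $a>0$, then by (5)

$$\int_a^b\eta''p''=\int_a^bp''^2-\int_a^bw\,p^{(4)}>0 .$$

If $a=0$, put $\zeta=\eta(0)-\eta$, which is nonnegative because $N\ge0$. The products $\zeta'p''$ and $\zeta p'''$ are $O(t^{r-1})$ at zero, and $\eta'(b)=p'(b)$. Two integrations by parts and (5) give

$$\int_0^b\eta''p''=p'(b)p''(b)+\zeta(b)p'''(b)-\int_0^b\zeta\,p^{(4)}>0 .$$

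This contradicts (7) and proves the first assertion.

For the last assertion let $c>0$ and $y_j\to\infty$. The entire functions $f(y_j+z)$ are bounded in modulus by $c+\nu(\mathbb R)e^{2|\operatorname{Im}z|}$. A subsequence therefore converges locally uniformly to an entire function $f_\infty$. This limit is nonpositive on the line, because $K$ tends to zero. For a sufficiently large fixed $T$ and every $y$,

$$\frac1{2T}\int_{-T}^Tf(y+u)\,du\le-c+\int\left|\frac{\sin tT}{tT}\right|d\nu(t)\le-\frac c2 .$$

Thus $f_\infty$ is not identically zero, and it is negative on the line except at isolated points. By bounded convergence, the measure of $\{u\in[0,1]:f(y_j+u)>0\}$ tends to zero along the subsequence. Since the sequence $y_j$ was arbitrary, the result follows. ∎

**Theorem 5.** There is an $r_0<2$ such that case (B) holds for all $r_0<r<2$. For these $r$, the kernel which is optimal for smoothness $r$ has characteristic exponent 2.

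*Proof.* Suppose that $c=0$. Let $Q\ge0$ be even, integrable and square integrable, with $\hat Q\ge p$ on $[-2,2]$. Its integral need not be 1. Then

$$\int KQ\ge\int fQ=\int\hat Q\,d\nu\ge\int\kappa\,d\nu=\int Kf=V_r ,$$

and the Cauchy–Schwarz inequality gives

$$V_r\le\int Q^2. \tag{8}$$

Take $Q(u)=\theta s^{-1}K_2(u/s)$, where $s=1+\gamma$, $\theta=1+\gamma/4$ and $0<\gamma<1$. Then $\int Q^2=\theta^2V_2/s<V_2$.

The function $\{\hat K_2(v)-1+v^2\}/v^4$ is continuous and positive, with a positive limit at zero. It is therefore at least some $\alpha>0$ for $|v|\le4$. For $|t|\le2$,

$$\hat Q(t)-(1-t^2)\ge\theta-1-(\theta s^2-1)t^2+\alpha t^4\ge\frac\gamma4-\frac{(\theta s^2-1)^2}{4\alpha}.$$

Fix $\gamma$ so small that the right side is positive. Then $\hat Q\ge p$ on $[-2,2]$ for all $r$ near 2. Since $V_r\to V_2$ by Theorem 2, inequality (8) fails for all $r$ sufficiently near 2. ∎

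## 5. The Cost of Nonnegativity

Benedetti's limit theorems are stated for continuous kernels that are monotone on each side of zero. Theorem 4 shows that no such kernel is optimal when $1<r<2$. We now construct one that loses little. For $1\le r\le2$ let

$$J_r(u)=\begin{cases}\dfrac{3r}8\left(\dfrac3{r+1}-\dfrac{5u^2}{r+3}\right),&|u|\le1,\\[3mm]\dfrac{3r(2-r)}{4(r+1)(r+3)}\,|u|^{-r-1},&|u|>1.\end{cases}$$

In particular $J_2(u)=\frac34(1-u^2)_+$ is the quadratic kernel.

**Lemma 4.** $J_r$ is a continuous unimodal kernel with characteristic exponent $r$, and

$$L(J_r)=\frac{9\pi}8P_r,\qquad M_r(J_r)=m_r=\frac{\Gamma(5/2)\,\Gamma(2-r/2)}{2^r\,\Gamma\{(5+r)/2\}}.$$

*Proof.* The case $r=2$, where $L=3/5$ and $m_2=1/10$, is immediate. Let $r<2$. Direct integration gives

$$J_r(u)=\frac r2J_2(u)+\frac{r(2-r)}2\int_0^1sJ_2(su)\,s^{r-1}ds. \tag{9}$$

The mixing weights have total mass 1, so $J_r$ is a unimodal kernel. Its two pieces agree at $|u|=1$. Moreover

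$$\begin{aligned}L(J_r)&=\frac{9r^2}{32}\left\{\frac9{(r+1)^2}-\frac{10}{(r+1)(r+3)}+\frac5{(r+3)^2}+\frac{4(2-r)^2}{(r+1)^2(r+3)^2(2r+1)}\right\}\\&=\frac{9r^2}{4(r+1)(2r+1)}=\frac{9\pi}8P_r .\end{aligned}$$

Put $q=1-\hat J_2$, where $\hat J_2(t)=3(\sin t-t\cos t)/t^3$. By (9), for $t>0$,

$$D(t)=\frac{1-\hat J_r(t)}{t^r}=\frac r2\,\frac{q(t)}{t^r}+\frac{r(2-r)}2\int_t^\infty\frac{q(v)}{v^{r+1}}\,dv .$$

Hence $D'(t)=-\frac r2t^{-r-1}\{2q(t)-tq'(t)\}$, where

$$2q(t)-tq'(t)=2-5\hat J_2(t)+\frac{3\sin t}t=\frac32\int_0^1\frac{1-\cos tu}{u^2}\;u^2(3-5u^2)\,du. \tag{10}$$

For $t\le2\pi$ the first factor of the integrand decreases in $u$. The second has integral zero and changes sign once, from positive to negative. So (10) is nonnegative. For $t>2\pi$ it is at least $2-15(1+t)/t^3-3/t>0$.

Thus $D$ is nonincreasing, and

$$\begin{aligned}M_r(J_r)=D(0+)&=\frac{r(2-r)}2\int_0^\infty\frac{1-\cos v}{v^{r+1}}\,dv\int|u|^rJ_2(u)\,du\\&=\frac{r(2-r)}2\cdot\frac{\pi}{2\Gamma(r+1)\sin(\pi r/2)}\cdot\frac3{(r+1)(r+3)} .\end{aligned}$$

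The reflection and duplication formulae reduce this to $m_r$. As $D(0+)$ is finite and positive, the characteristic exponent is $r$. ∎

**Theorem 6.** For $1<r<2$,

$$1=\frac{V_1}{P_1}<\frac{V_r}{P_r}<\frac{R_r(J_r)}{P_r}=\frac{9\pi}8\,m_r^{1/r}<\frac{9\pi}{8\sqrt{10}}=\frac{V_2}{P_2}.$$

Consequently, over $1\le r\le2$, the largest factor by which nonnegativity raises the optimal value of (2) is exactly

$$\left(\frac{9\pi}{8\sqrt{10}}\right)^{4/5}=1.093\ldots .$$

It is attained only at $r=2$, and it is unchanged if the kernel must also be continuous and unimodal.

*Proof.* The equalities follow from Theorem 2 and Lemma 4. If $V_r=P_r$, then $\hat K_r=p_+$, which has a corner at $t=1$. This is impossible, because $K_r$ has a finite first absolute moment. The kernel $J_r$ is positive everywhere, so by Theorems 2 and 4 it is not optimal.

For the last inequality, extend the formula for $m_r$ to $0\le r\le2$, and let $\psi_1$ be the trigamma function. Since $\psi_1$ is strictly decreasing,

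$$\frac{d^2}{dr^2}\log m_r=\tfrac14\left[\psi_1(2-r/2)-\psi_1\{(5+r)/2\}\right]>0 .$$

As $m_0=1$, the function $r^{-1}\log m_r$ is strictly increasing. Hence $m_r^{1/r}<m_2^{1/2}=10^{-1/2}$. The remaining statements follow from (2), because $2r/(2r+1)\le4/5$. ∎

Theorem 6 shows that the irregular shape of the optimum matters little in practice, since a parabola with power tails is nearly as good throughout the range. We have not found a closed form for $K_r$ or a numerical value for $r_0$. We conjecture that case (A) holds for $r$ near 1, so that the variance of the optimal kernel becomes finite at some exponent strictly between 1 and 2. We have not proved this, and Theorems 3 and 4 do not depend on it.
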